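\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.72]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\BC}{\mathrm{BC}}

\title{Unbiased Markov chain quasi-Monte Carlo without the curse of dimensionality for data augmentation Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data augmentation Gibbs sampler for $n$ observations and $p$ coefficients uses $d=n+p$ uniform variables per iteration. Quasi-Monte Carlo (QMC) is usually expected to lose its advantage when $d$ is large, yet Du and He observed large gains in hundreds of dimensions. We prove that the advantage survives whenever the observations have small leverage. The result covers latent Gaussian regression samplers, including the Albert--Chib probit sampler. If all leverages are at most $d^{-\kappa}$ with $0<\kappa\le1$, and the fraction of missing information is bounded away from one, then $N$ chains of logarithmic length give an exactly unbiased estimator of a posterior mean with variance $O(N^{-1-\kappa})$, up to powers of $\log d$. This holds for every prime $N$ up to any fixed power of $d$, including $N<d$. The driving points do not depend on the data and are built in nearly linear time. For probit regression with Gaussian covariates and $p=O(n^\gamma)$, $\gamma<1$, the root mean square error is $N^{-1+\gamma/2}$ posterior standard deviations, up to logarithms. For fixed $p$, the rate $N^{-1}$ is therefore retained as the dimension tends to infinity. A lower bound shows that no data-independent choice of marginally uniform driving points improves the exponent $1+\kappa$ over this range of $N$.
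\end{abstract}

\section{Introduction}\label{sec:intro}

Posterior expectations $E_\pi[f]$ are commonly computed by Markov chain Monte Carlo (MCMC). For regression with binary or censored responses, a standard choice is a data augmentation Gibbs sampler such as that of Albert and Chib \cite{albert}. It alternates between $n$ latent variables, one for each observation, and $p$ regression coefficients.

A chain that is not started in equilibrium gives a biased estimator. Glynn and Rhee \cite{glynn} and Jacob et al.\ \cite{jacob} removed the bias by couplings, which makes it possible to average many short runs. The root mean square error (RMSE) is still of order $N^{-1/2}$. Markov chain quasi-Monte Carlo (MCQMC) seeks a better rate by driving the sampler with evenly spread points \cite{liao,owentribble,cdo}. Du and He \cite{duhe} combined the two ideas for Gibbs samplers.

Their experiments raise a question about dimension. They found an RMSE close to $N^{-1}$ for samplers of dimension $10$ and $15$, and they list the curse of dimensionality as a limitation of the method. For the probit sampler, however, their empirical rate was $N^{-0.67}$ in dimension $42$ and $N^{-0.79}$ in dimension $761$. They suggest that the larger data set has a more nearly Gaussian posterior. Each new observation thus adds a coordinate to every iteration while making the posterior simpler. Which effect prevails as $n\to\infty$, and how fast may $p$ grow?

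Existing theory does not answer this; see the survey \cite{owen2026}. Chen et al.\ \cite{cdo} proved consistency of MCQMC on continuous spaces. The rates of Chen \cite{chen} and Liu \cite{liu} require contraction conditions and treat the dimension as fixed. Dick et al.\ \cite{drz} proved existence results for driving sequences, and Du et al.\ \cite{ddpz} study array methods for Metropolis--Hastings at a fixed horizon. Stratified inputs have been shared among parallel chains by Craiu and Meng \cite{craiu} and by Lemieux and Sidorsky \cite{lemieux}. Outside MCMC, Schillings et al.\ \cite{ssw} used the Laplace approximation to make QMC robust to posterior concentration for a fixed number of parameters. Success of QMC in high dimensions is usually explained by decaying coordinate weights \cite{sw} or by low effective dimension \cite{cmo}. The latent variables of one iteration have no such decay in general, and their low effective dimension is what has to be proved. We know of no published rate better than $N^{-1/2}$ for these samplers that holds uniformly as $n$ and $p$ grow.

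This paper makes three contributions. First, we show that the interactions of order $k$ among the inputs of the sampler have total variance of order at most $h^{k-1}$, up to logarithms, where $h$ is the largest leverage (Proposition \ref{pro:inter}). For typical designs $h$ is about $p/n$. Second, we give an exactly unbiased estimator with variance $N^{-1-\kappa}$, up to logarithms, when $h\le d^{-\kappa}$ (Theorem \ref{thm:main}). All assumptions are verified for probit regression with $p=O(n^\gamma)$ for any $\gamma<1$ (Corollary \ref{cor:probit}). Third, we prove a lower bound for arbitrary data-independent, marginally uniform driving points (Theorem \ref{thm:lower}). It shows that the exponent cannot be increased, and that a polynomial gain over Monte Carlo requires polynomially small leverage in the worst case.

Section \ref{sec:back} recalls the background and Section \ref{sec:method} defines the estimator. Sections \ref{sec:theory} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:probit} treats the probit model, and Section \ref{sec:conc} discusses what remains open.

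\section{Background}\label{sec:back}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\subsection{Quasi-Monte Carlo}

Let $N$ be prime, $\omega\in\{0,\ldots,N-1\}^M$ and $\Delta\sim\mathbf U(0,1)^M$. The randomly shifted lattice \cite{cranley} consists of the points
\begin{equation}\label{eq:lattice}
u^r=\Delta+r\omega/N \bmod 1,\qquad r=1,\ldots,N.
\end{equation}
Each $u^r$ is uniform, so $x^r=\Phi^{-1}(u^r)$, taken componentwise, is $\mathcal N(0,I_M)$. For $F$ square integrable under this law and $m\in\Z^M$, put $\hat F(m)=E[F(x)e^{-2\pi\mathrm i\,m\cdot\Phi(x)}]$. Parseval's identity in $\Delta$ gives
\begin{equation}\label{eq:parseval}
\Var\Big[\frac1N\sum_{r=1}^NF(x^r)\Big]=\sum_{m\ne0}|\hat F(m)|^2\,\PP(m\cdot\omega\equiv0 \bmod N)
\end{equation}
for any random $\omega$ independent of $\Delta$.

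\subsection{Data augmentation Gibbs samplers}

Let $D\in\R^{n\times p}$ have rows $D_i$. The prior density of $\beta$ is proportional to $\exp\{-(\beta-\beta_0)^\top Q(\beta-\beta_0)/2\}$, where $Q\succeq0$ and $D^\top D+Q$ is invertible. Given $\beta$, the latent variables $z_i\sim\mathcal N(D_i\beta,1)$ are independent. Either $z_i$ is observed, or the $i$th response has a likelihood $\ell_i(z_i)$. In probit regression $\ell_i$ is the indicator of a half-line.

Choose a square matrix $R$ with $R^\top R=D^\top D+Q$, and set
\[
\theta=R\beta,\qquad A=DR^{-1},\qquad b=R^{-\top}Q\beta_0 .
\]
Then $\|A\|\le1$ and $\theta\mid z\sim\mathcal N(b+A^\top z,I_p)$. Write $a_i^\top$ for the rows of $A$. The \emph{leverage} of observation $i$ is
\[
|a_i|^2=D_i(D^\top D+Q)^{-1}D_i^\top .
\]
The leverages sum to at most $p$.

Let $\psi_i(\eta,\xi)$ be the $\Phi(\xi)$-quantile of the density proportional to $\ell_i(z)\varphi(z-\eta)$. If $z_i$ is observed, let $\psi_i\equiv z_i$. Implemented by inversion, the Gibbs sampler is
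\begin{equation}\label{eq:update}
\theta_t=\phi(\theta_{t-1},x_t)=b+\sum_{i=1}^na_i\,\psi_i(a_i^\top\theta_{t-1},\xi_{t,i})+\zeta_t ,
\end{equation}
where $x_t=(\xi_t,\zeta_t)\in\R^n\times\R^p$ is $\Phi^{-1}$ of a point in $(0,1)^d$ and $d=n+p$. For the probit model these are the generators used in \cite[Section 5.2]{duhe}. The starting point $\theta_0$ is fixed, and we put
\[
r_0^2=E|\phi(\theta_0,x_1)-\theta_0|^2,\qquad x_1\sim\mathcal N(0,I_d).
\]
Let $\Lambda_i(\eta)=\log\int e^{\eta z-z^2/2}\ell_i(z)\,dz$, with $\Lambda_i(\eta)=\eta z_i$ if $z_i$ is observed. Its derivatives are the conditional cumulants of $z_i$. The posterior density is
\begin{equation}\label{eq:post}
\pi(\theta)\propto\exp\Big\{-\tfrac12|\theta|^2+b^\top\theta+\sum_i\Lambda_i(a_i^\top\theta)\Big\}.
\end{equation}

\subsection{Unbiased Markov chain Monte Carlo}

We use the bias correction of Glynn and Rhee \cite{glynn}. Fix $T\ge2$. Take IID inputs $x_t\sim\mathcal N(0,I_d)$, start at $X_0=Y_0=\theta_0$, and let $X_t=\phi(X_{t-1},x_t)$ and $Y_t=\phi(Y_{t-1},x_{t+1})$. Let $\tau$ be independent of the inputs, with $\PP(\tau\ge j)=(1-1/T)^{j-1}$ for $j\ge1$. Define
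\begin{equation}\label{eq:bc}
\BC=\sum_{j=1}^{\tau}\frac{f(X_{T+j})-f(Y_{T+j-1})}{(1-1/T)^{j-1}} .
\end{equation}
Computing $\BC$ takes at most $4T$ iterations on average.

\section{Unbiased Markov chain quasi-Monte Carlo with short chains}\label{sec:method}

Du and He run one long chain whose successive input vectors are dependent. The argument for unbiasedness in the arXiv version of \cite[Proposition 1]{duhe} uses the uniformity of each input vector. The law of a state depends on the joint law of several input vectors, so we do not rely on that argument. Instead we use one point of $(0,1)^M$, $M=dT$, to drive all $T$ iterations of a short chain. Each of the $N$ chains is then an exact copy of the Gibbs sampler, and all the dependence is between chains.

For $k\ge1$ put
\begin{equation}\label{eq:Hk}
H_k=\frac{N}{2\cdot4^k\{M(1+\log N)\}^{k-1}} .
\end{equation}
For $m\in\Z^M\setminus\{0\}$, let $k(m)$ be the number of nonzero entries and $\Pi(m)$ the product of their absolute values. The frequencies that the lattice will remove are
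\[
\mathcal B=\{m\ne0:\ \Pi(m)\le H_{k(m)}\}.
\]

\begin{algorithm}[ht]
\caption{Unbiased MCQMC with $N$ chains of length $T$}\label{alg}
\begin{algorithmic}[1]
\FOR{$l=1$ to $M$}
\STATE For each $m\in\mathcal B$ whose last nonzero entry is $m_l$, exclude the residue $\omega_l$ that solves $m_1\omega_1+\cdots+m_l\omega_l\equiv0 \bmod N$.
\STATE Draw $\omega_l$ uniformly from the remaining residues.
\ENDFOR
\STATE Form the points \eqref{eq:lattice} and split each $x^r=\Phi^{-1}(u^r)$ into $x^r_1,\ldots,x^r_T\in\R^d$.
\STATE For each $r$, set $\theta^r_0=\theta_0$ and $\theta^r_t=\phi(\theta^r_{t-1},x^r_t)$ for $t=1,\ldots,T$.
\STATE Independently compute one copy of $\BC$ by \eqref{eq:bc}.
\STATE Return $\hat\mu=N^{-1}\sum_{r=1}^Nf(\theta^r_T)+\BC$.
\end{algorithmic}
\end{algorithm}

Steps 1--4 are a lattice version of Varshamov's greedy construction of codes \cite{varshamov}. Drawing each component at random from a large set of good candidates is an idea used by Dick et al.\ \cite{dgs}. The construction depends only on $d$, $T$ and $N$.

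\begin{lemma}\label{lem:lattice}
At most $N/2$ residues are excluded at each stage, and $\omega$ can be constructed in $O(MN\log N)$ arithmetic operations. The probability $\PP(m\cdot\omega\equiv0 \bmod N)$ is zero for $m\in\mathcal B$, and is at most $2/N$ for every $m\notin N\Z^M$.
\end{lemma}

\begin{proof}
For $H\ge1$, at most $H(1+\log H)^{k-1}$ ordered $k$-tuples of positive integers have product at most $H$. Hence the number of $m\in\mathcal B$ with last nonzero entry in position $l$ is at most
\[
\sum_{k\ge1}M^{k-1}2^kH_k(1+\log N)^{k-1}=\sum_{k\ge1}2^{-k-1}N=N/2 .
\]
Each such $m$ has $0<|m_l|<N$, so it excludes exactly one residue. It has $O(\log N)$ nonzero entries, which gives the operation count. The claim for $m\in\mathcal B$ holds by construction. If $m\notin N\Z^M$, let $l$ be the last index with $N\nmid m_l$. Given $\omega_1,\ldots,\omega_{l-1}$, the congruence holds for at most one of the at least $N/2$ possible values of $\omega_l$.
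\end{proof}

\section{Convergence analysis}\label{sec:theory}

Fix $\alpha\ge1$, $\kappa_0\in(0,1]$ and finite constants $B_2,B_3,\ldots$. In this section $C$ denotes a constant that may change from line to line. It depends only on these quantities and on the order of the derivative or interaction under consideration.

\begin{assumption}\label{ass:model}
If $z_i$ is not observed, then $\ell_i=e^{-V_i}1_{\mathcal I_i}$. Here $\mathcal I_i$ is a nonempty open interval, and $V_i$ is smooth and convex on $\R$ with $|V_i^{(j)}|\le B_j$ for $j\ge2$.
\end{assumption}

\begin{assumption}\label{ass:lev}
For some $\kappa\in[\kappa_0,1]$, we have $\max_i|a_i|^2\le h:=d^{-\kappa}$. The integrand is $f(\theta)=g(v^\top\theta)$, where $|v|=1$, $|g'|\le1$ and $|g^{(j)}|\le B_jh^{(j-1)/2}$ for $j\ge2$.
\end{assumption}

\begin{assumption}\label{ass:rho}
The maximal fraction of missing information,
\[
\rho=\sup_\theta\Big\|\sum_i\Lambda_i''(a_i^\top\theta)\,a_ia_i^\top\Big\|,
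\]
is less than one.
\end{assumption}

Assumption \ref{ass:model} covers probit regression, ordinal probit regression with known cut points, Tobit and interval-censored regression with known scale, and logistic regression with a standard normal random effect for each observation.

In Assumption \ref{ass:lev}, the choice $g(w)=w$ gives the posterior mean of any linear function of $\beta$, after scaling. Since $\Var(v^\top\theta\mid z)=1$, the posterior variance of $v^\top\theta$ is at least one. Error bounds for this $f$ therefore also hold in units of the posterior standard deviation. The choice $g(w)=\Phi(|a|w)/|a|$ gives, after scaling, the predictive probability $\Phi(a^\top\theta)$ at a new point with $0<|a|^2\le h$.

By \eqref{eq:post}, Assumption \ref{ass:rho} makes $\pi$ strongly log-concave. It holds for every proper prior, because $\Lambda_i''\le1$ by Lemma \ref{lem:gen} below, and so $\rho\le\|A\|^2$. Section \ref{sec:probit} verifies it for flat priors with random designs.

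\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:model}--\ref{ass:rho} hold. Let $N$ be a prime with $3\le N\le d^\alpha$, and let
\begin{equation}\label{eq:T}
T\ge\frac{2}{1-\rho}\log\{N(1+r_0)\}.
\end{equation}
Then Algorithm \ref{alg} uses at most $(N+4)T$ Gibbs iterations on average, $E[\hat\mu]=E_\pi[f]$, and
\begin{equation}\label{eq:main}
\Var[\hat\mu]\le C(T\log d)^C\Big\{\frac1{N^2}+\frac{\min(h,N^{-\kappa})}{N}\Big\}\le\frac{2C(T\log d)^C}{N^{1+\kappa}} .
\end{equation}
The constant $C$ depends only on $\alpha$, $\kappa_0$ and $(B_j)$.
\end{theorem}

For comparison, the average of $v^\top\theta_T$ over $N$ independent chains has variance at least $1/N$. The proof of Theorem \ref{thm:main} requires bounds on the generators, on the interactions among the inputs, and on the bias correction.

\subsection{Regularity of the generators}

\begin{lemma}\label{lem:gen}
Under Assumption \ref{ass:model}, each $\psi_i$ is smooth, $0\le\partial_\eta\psi_i\le1$ and $0\le\partial_\xi\psi_i\le1$. For every $j\ge1$, uniformly in $i$ and $\eta$,
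\[
|\partial_\eta^j\psi_i(\eta,\xi)|+|\partial_\eta^j\partial_\xi\psi_i(\eta,\xi)|\le C(1+|\xi|)^C .
\]
Moreover $E[\partial_\eta^j\psi_i(\eta,\xi)]=\Lambda_i^{(j+1)}(\eta)$ for $\xi\sim\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
The observed case is trivial. Otherwise drop the index $i$ and let $q_\eta$ be the conditional density of $z$. It is smooth and positive on $\mathcal I$, so $\psi$ is smooth by the implicit function theorem.

For $s>0$ the ratio $q_{\eta+s}(z)/q_\eta(z)$ increases in $z$. The ratio $q_{\eta+s}(z+s)/q_\eta(z)\propto\ell(z+s)/\ell(z)$ is nonincreasing, by log-concavity. The resulting stochastic orderings give $0\le\psi(\eta+s,\xi)-\psi(\eta,\xi)\le s$. By the one-dimensional case of Caffarelli's theorem \cite{caffarelli}, the increasing map from a unit-variance normal law to a log-concave reweighting of it is $1$-Lipschitz. Hence $\sigma:=\partial_\xi\psi=\varphi(\xi)/q_\eta(\psi)$ lies in $(0,1]$.

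For $j\ge1$ define
\[
y=z-\Lambda'(\eta),\quad w=V'(z)+z-\eta,\quad P_j=\frac{\partial_\eta^jq_\eta(z)}{q_\eta(z)},\quad K_j=\frac{1}{q_\eta(z)}\int_z^\infty\partial_\eta^jq_\eta(s)\,ds ,
\]
all evaluated at $z=\psi(\eta,\xi)$. Then $w=-\partial_z\log q_\eta$ and $P_1=y$, and $P_j$ is a fixed polynomial in $y,\Lambda'',\ldots,\Lambda^{(j)}$. Differentiating the quantile equation gives $\partial_\eta\psi=K_1$. Let a dot denote the derivative in $\eta$ at fixed $\xi$. Then
\begin{gather*}
\dot y=K_1-\Lambda'',\qquad \dot w=(V''+1)K_1-1,\qquad \dot\sigma=\sigma(wK_1-y),\\
\dot K_j=K_{j+1}-yK_j+K_1(wK_j-P_j),\\
(wK_j)^{\textstyle\cdot}=\dot wK_j+wK_{j+1}-y\,wK_j+wK_1(wK_j-P_j).
\end{gather*}
So the polynomials in $y$, $\sigma$, $K_j$, $wK_j$, $\Lambda^{(j+1)}$ and $V^{(j+1)}$, $j\ge1$, form a class closed under this derivative. It suffices to bound each of these variables by $C(1+|\xi|)^C$.

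Since $\psi$ is $1$-Lipschitz in $\xi$ and has mean $\Lambda'$, we have $|y|\le1+|\xi|$. The cumulants of order at least two are therefore bounded, and $|P_j|\le C(1+|\xi|)^j$. A change of variables and $\int\partial_\eta^jq_\eta=0$ give
\[
K_j=\frac{\sigma}{\varphi(\xi)}\int_\xi^\infty P_j\varphi=-\frac{\sigma}{\varphi(\xi)}\int_{-\infty}^\xi P_j\varphi .
\]
Using the first form for $\xi\ge0$ and the second for $\xi<0$ yields $|K_j|\le C\sigma(1+|\xi|)^j$. If $w>0$, log-concavity gives $q_\eta(z+s)\le q_\eta(z)e^{-ws}$ for $s>0$. Thus $\Phi(-\xi)\le q_\eta(z)/w$, and $w\sigma\le\varphi(\xi)/\Phi(-\xi)\le1+|\xi|$. The case $w<0$ is symmetric. This bounds $wK_j$. The last assertion follows by differentiating $E[\psi]=\Lambda'$ under the expectation.
\end{proof}

\subsection{Interactions among the inputs}

Regard $F(x)=f(\theta_T)$ as a function of $x=(x_1,\ldots,x_T)\in\R^M$. For $S\subset\{1,\ldots,M\}$, let $\partial_S$ differentiate once in each coordinate in $S$. Let $(x'_S,x_{-S})$ be the point that agrees with $x'$ on $S$ and with $x$ elsewhere. The next result is the main step of the paper.

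\begin{proposition}\label{pro:inter}
Under Assumptions \ref{ass:model} and \ref{ass:lev}, for every $k\ge1$ and all $x,x'\in\R^M$,
\[
\sum_{|S|=k}\big|\partial_SF(x'_S,x_{-S})\big|^2\le C(\Xi T)^Ch^{k-1},\qquad \Xi=1+\|x\|_\infty+\|x'\|_\infty .
\]
\end{proposition}

The full derivative tensors of $F$ need not be small, because $\psi_i$ is nonlinear in its own input. We therefore pass to parameters in which each generator is affine. Fix $x$ and $x'$, and let $e=(\varepsilon,\varepsilon')\in\R^M\times\R^M$. If coordinate $l$ is the input of latent variable $i$ at time $t$, replace its generator in \eqref{eq:update} by
\begin{equation}\label{eq:chi}
\chi_l(\eta,e)=(1-\varepsilon_l)\psi_i(\eta,x_l)+\varepsilon_l\psi_i(\eta,x_l')+\varepsilon_l'\,\partial_\xi\psi_i(\eta,x_l').
\end{equation}
If coordinate $l$ is an entry of $\zeta_t$, replace that entry by $(1-\varepsilon_l)x_l+\varepsilon_lx_l'+\varepsilon_l'$. Call the resulting trajectory $\theta_t(e)$, and put $G(e)=f(\theta_T(e))$. We view the $j$th derivative $\nabla^j\theta_t$ as a $p\times(2M)^j$ matrix, and $\nabla^jG$ as a vector.

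\begin{lemma}\label{lem:tensor}
For $j\ge1$ and $t\le T$, at every point $e\in[0,1]^M\times\{0\}$,
\[
\|\nabla^j\theta_t\|\le C(\Xi T)^Ch^{(j-1)/2},\qquad|\nabla^jG|\le C(\Xi T)^Ch^{(j-1)/2}.
\]
\end{lemma}

\begin{proof}
For matrices $U$ and $W$ with rows $U_i$ and $W_i$, let $U\bullet W$ have rows $U_i\otimes W_i$. Write $\circ$ for the entrywise product. The Schur product theorem gives
\[
(U\bullet W)(U\bullet W)^\top=(UU^\top)\circ(WW^\top)\preceq\|U\|^2\,I\circ(WW^\top),
\]
and hence
\begin{equation}\label{eq:schur}
\|U\bullet W\|\le\|U\|\max_i|W_i| .
\end{equation}

We use induction on $j$. Put $U^{(s)}=A\nabla^s\theta_{t-1}$. For $1\le s<j$, the induction hypothesis, $\|A\|\le1$ and $|a_i|\le h^{1/2}$ give
\begin{equation}\label{eq:U}
\|U^{(s)}\|\le C(\Xi T)^Ch^{(s-1)/2},\qquad\max_i|U^{(s)}_i|\le C(\Xi T)^Ch^{s/2}.
\end{equation}
Let $z_t(e)\in\R^n$ be the latent vector at time $t$. Each $\chi_l$ is affine in $(\varepsilon_l,\varepsilon'_l)$ and involves no other entry of $e$. By the chain rule, $\nabla^jz_t$ is the sum of $\diag(\partial_\eta\chi_l)U^{(j)}$ and at most $C$ further terms. Up to a permutation of columns, each further term has one of the forms
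\begin{align*}
&\Omega\,\big(U^{(s_1)}\bullet\cdots\bullet U^{(s_r)}\big),&&r\ge2,\quad s_1+\cdots+s_r=j,\\
&\Omega\,\big(W\bullet U^{(s_1)}\bullet\cdots\bullet U^{(s_r)}\big),&&r\ge0,\quad s_1+\cdots+s_r=j-1 .
\end{align*}
Here $W$ selects the $n$ coordinates of $\varepsilon$, or of $\varepsilon'$, that belong to $z_t$, so $\|W\|=1$. The matrix $\Omega$ is diagonal, with entries $\partial_\eta^r\chi_l$ in the first form and $\partial_\eta^r\partial_{\varepsilon_l}\chi_l$ or $\partial_\eta^r\partial_{\varepsilon'_l}\chi_l$ in the second. By Lemma \ref{lem:gen}, $\|\Omega\|\le C\Xi^C$.

Apply \eqref{eq:schur}, using the operator norm for the first factor and row norms for the others. By \eqref{eq:U}, each further term has norm at most $C(\Xi T)^Ch^{(j-1)/2}$. The modified $\zeta_t$ contributes at most $C\Xi$ when $j=1$, and nothing when $j>1$. Finally $0\le\partial_\eta\chi_l\le1$ at the points considered, so $\|A^\top\diag(\partial_\eta\chi_l)A\|\le1$. Therefore
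\[
\|\nabla^j\theta_t\|\le\|\nabla^j\theta_{t-1}\|+C(\Xi T)^Ch^{(j-1)/2}.
\]
This argument includes the base case $j=1$. Since $\nabla^j\theta_0=0$, summing over $t$ proves the first bound.

Up to permutations, $\nabla^jG$ is a sum of at most $C$ terms $g^{(r)}\cdot(v^\top\nabla^{s_1}\theta_T)\otimes\cdots\otimes(v^\top\nabla^{s_r}\theta_T)$ with $s_1+\cdots+s_r=j$. Each has norm at most $C(\Xi T)^Ch^{(r-1)/2}h^{(j-r)/2}$. This proves the second bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:inter}]
Let $1_S$ be the indicator vector of $S$, and let $\partial'_S=\prod_{l\in S}\partial_{\varepsilon_l'}$. We first claim that
\begin{equation}\label{eq:jet}
\partial_SF(x'_S,x_{-S})=\partial'_SG(1_S,0).
\end{equation}
Take $\varepsilon=1_S$ and $\varepsilon'$ supported on $S$. For a latent coordinate $l\in S$, the generator \eqref{eq:chi} differs from $\psi_i(\eta,x'_l+\varepsilon'_l)$ by $(\varepsilon'_l)^2$ times a smooth function. Replacing the generators one at a time, we get
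\[
G(1_S,\varepsilon')-F(x'_S+\varepsilon'_S,x_{-S})=\sum_{l\in S}(\varepsilon'_l)^2c_l(\varepsilon')
\]
with smooth $c_l$. Applying $\partial'_S$ at $\varepsilon'=0$ gives \eqref{eq:jet}.

The point $(1_S,0)$ depends on $S$, so we expand around the origin. With $J=\lceil k/\kappa_0\rceil$, Taylor's formula gives
\[
\partial'_SG(1_S,0)=\sum_{j=0}^{J-1}\frac1{j!}\sum_{l_1,\ldots,l_j\in S}\partial_{\varepsilon_{l_1}}\cdots\partial_{\varepsilon_{l_j}}\partial'_SG(0)+r_S .
\]
The segment lies in $[0,1]^M\times\{0\}$, so $r_S^2\le C(\Xi T)^Ch^{k+J-1}$ by Lemma \ref{lem:tensor}. Different choices of $(S,l_1,\ldots,l_j)$ select different entries of $\nabla^{k+j}G(0)$. The Cauchy--Schwarz inequality therefore gives
\[
\sum_{|S|=k}|\partial'_SG(1_S,0)|^2\le C\sum_{j=0}^{J-1}|\nabla^{k+j}G(0)|^2+C(\Xi T)^CM^kh^{k+J-1}.
\]
The result follows from Lemma \ref{lem:tensor} and $M^kh^J\le T^k$.
\end{proof}

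\subsection{The bias correction and the variance}

\begin{lemma}\label{lem:bc}
Under the conditions of Theorem \ref{thm:main}, $E[\BC]=E_\pi[f]-E[f(X_T)]$ and $E[\BC^2]\le4T^2/N^2$.
\end{lemma}

\begin{proof}
The Jacobian of $\phi(\cdot,x)$ is $\mathcal J=A^\top\diag(\partial_\eta\psi_i)A$. Lemma \ref{lem:gen} gives $0\preceq\mathcal J\preceq I$, so $E[\mathcal J^2]\preceq E[\mathcal J]\preceq\rho I$ at each fixed $\theta$. Integrating along a segment gives
\[
E|\phi(\theta,x)-\phi(\theta',x)|^2\le\rho|\theta-\theta'|^2 .
\]
Hence $E|X_t-Y_{t-1}|^2\le\rho^{t-1}r_0^2$. Since $f$ is $1$-Lipschitz and $\pi$ has a second moment, comparison with a stationary chain also gives $E[f(X_t)]\to E_\pi[f]$.

By \eqref{eq:T}, $\rho\le1-2/T\le(1-1/T)^2$ and $r_0\rho^{T/2}\le1/N$. The $L^2$ norms of the terms of \eqref{eq:bc}, each multiplied by $1_{\{\tau\ge j\}}$, therefore sum to at most
\[
\sum_{j\ge1}\frac{r_0\rho^{(T+j-1)/2}}{(1-1/T)^{(j-1)/2}}\le\frac1N\sum_{j\ge1}(1-1/T)^{(j-1)/2}\le\frac{2T}{N}.
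\]
This proves the moment bound and permits taking expectations term by term. The expectations telescope because $Y_t$ and $X_t$ have the same law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every $\theta^r_T$ has the law of $X_T$, so Lemma \ref{lem:bc} gives unbiasedness. The cost bound is immediate. It remains to bound \eqref{eq:parseval}. Put
\[
L=T\log d,\qquad K=\lceil2\alpha/\kappa_0\rceil,\qquad\delta=1/(4\log N)\le1/4 .
\]
Let $x\sim\mathcal N(0,I_M)$ and $x'\sim\mathcal N(0,\delta^{-1}I_M)$ be independent. Each fixed moment of $\Xi$ is then at most $CL^C$.

\emph{High orders.} The sum of $|\hat F(m)|^2$ over $k(m)>K$ is the squared $L^2$ distance from $F$ to the span of the functions of at most $K$ coordinates. Let $(c_\nu)$ be the coefficients of $F$ in the orthonormal Hermite basis. The same squared distance is the sum of $c_\nu^2$ over the multi-indices $\nu$ with more than $K$ nonzero entries. We have $E[(\partial_SF)^2]=\sum_\nu c_\nu^2\prod_{l\in S}\nu_l$. Proposition \ref{pro:inter}, with both points equal to $x$, thus gives
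\begin{equation}\label{eq:high}
\sum_{k(m)>K}|\hat F(m)|^2\le\sum_{|S|=K+1}E[(\partial_SF(x))^2]\le CL^Ch^K\le CL^CN^{-2}.
\end{equation}

\emph{Fourier coefficients of low order.} For an integer $a\ne0$, the function
\[
W_a(s)=\frac{1-e^{-2\pi\mathrm ia\Phi(s)}}{2\pi\mathrm ia}
\]
has derivative $\varphi(s)e^{-2\pi\mathrm ia\Phi(s)}$ and satisfies
\[
|W_a(s)|\le\min\{|a|^{-1},\Phi(-|s|)\}\le|a|^{-1+\delta}e^{-\delta s^2/2}.
\]
Let $m$ have support $S$, with $|S|=k\le K$. Integrate by parts once in each coordinate in $S$. The boundary terms vanish, since $F$ and its mixed derivatives grow at most polynomially. We obtain
\[
|\hat F(m)|^2\le\Pi(m)^{-2+2\delta}\,\Gamma_S,\qquad\Gamma_S=(2\pi/\delta)^k\,E\big[|\partial_SF(x'_S,x_{-S})|^2\big].
\]
By Proposition \ref{pro:inter},
\begin{equation}\label{eq:Gamma}
\sum_{|S|=k}\Gamma_S\le CL^Ch^{k-1}.
\end{equation}

\emph{Summation.} Fix $S$ with $|S|=k\le K$, and note that $N^\delta=e^{1/4}$. The frequencies in $N\Z^M$ with support $S$ contribute at most $CN^{-2}\Gamma_S$ to \eqref{eq:parseval}. By Lemma \ref{lem:lattice}, the other frequencies with support $S$ contribute at most
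\begin{align*}
\frac{2\Gamma_S}{N}\sum_{\operatorname{supp}m=S,\ \Pi(m)>H_k}\Pi(m)^{-2+2\delta}
&\le\frac{2\Gamma_S}{N}\max(1,H_k)^{-1+3\delta}\Big(2\sum_{a\ge1}a^{-1-\delta}\Big)^k\\
&\le CL^C\,\frac{\Gamma_S}{N}\min\Big(1,\frac{d^{k-1}}N\Big),
\end{align*}
where the last step uses \eqref{eq:Hk}. Together with \eqref{eq:high}, \eqref{eq:Gamma} and Lemma \ref{lem:bc}, this yields
\[
\Var[\hat\mu]\le CL^C\Big\{\frac1{N^2}+\frac1N\sum_{k=2}^Kh^{k-1}\min\Big(1,\frac{d^{k-1}}N\Big)\Big\}.
\]
Each summand is at most $h$. Since $\min(1,y)\le y^\kappa$, it is also at most $h^{k-1}d^{\kappa(k-1)}N^{-\kappa}=N^{-\kappa}$. This proves \eqref{eq:main}.
\end{proof}

The same points can drive one long chain when $\|A\|$ is bounded away from one, as under a $g$-prior with fixed $g$. Let $\tilde\theta_t$ be driven by $u^1,\ldots,u^N$ in succession. Each map $\phi(\cdot,x)$ is $\|A\|^2$-Lipschitz. Hence $\tilde\theta_t-\theta_0$ has $L^2$ norm at most $tr_0$, and $\tilde\theta_{rT}-\theta^r_T$ has $L^2$ norm at most $\|A\|^{2T}NTr_0$. With $T$ a large multiple of $\log\{N(1+r_0)\}$, the bound \eqref{eq:main} then holds for the mean square error of $N^{-1}\sum_rf(\tilde\theta_{rT})$.

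\section{A lower bound for all driving points}\label{sec:lower}

We now allow any joint law for the $N$ driving points. We require only that each point is uniform, so that each chain is exact, and that the law is chosen before the regression problem.

\begin{theorem}\label{thm:lower}
Fix an integer $j\ge1$, $\kappa_0\in(0,1]$ and $\epsilon>0$. There are $c_*>0$ and $d_*$ with the following property. Let $d=n+p\ge d_*$, $1/n\le h\le d^{-\kappa_0}$, $T\ge2$ and $1\le N\le c_*p^j$. Let $u^1,\ldots,u^N$ be random points, each uniform on $(0,1)^{dT}$. Then there is a probit problem with a proper Gaussian prior, $R=I_p$, leverages at most $h$ and $\rho\le1/4$, for which the chains started at the posterior mode satisfy
\[
\Var\Big[\frac1N\sum_{r=1}^N\theta^r_{T,1}\Big]\ge d^{-\epsilon}\,\frac{h^{2j-1}}{N}.
\]
Here $\theta^r_{T,1}$ is the first regression coefficient of chain $r$ at time $T$.
\end{theorem}

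An independent bias correction can only increase this variance. To compare the two theorems, take $n=p$ and $T$ of order $\log d$, and ignore factors $d^{o(1)}$.
\begin{itemize}
\item For $1/h\le N\le c_*p$, the best worst-case variance is $h/N$, and Algorithm \ref{alg} attains it. The optimal variance reduction factor is the reciprocal of the leverage.
\item At $N$ of order $d$, this variance is $N^{-1-\kappa}$. So the exponent in \eqref{eq:main} cannot be increased over the whole range of $N$.
\item If only a bound $h=d^{-o(1)}$ is imposed, the theorem applies with leverage $d^{-\kappa_0}$ for arbitrarily small $\kappa_0$. The worst-case variance is then at least $d^{-o(1)}/N$ for every polynomial $N$.
\end{itemize}

The proof hides a random direction in the design. Its positivity step is in the spirit of the bounds of Rao \cite{rao} and Welch \cite{welch}, and uses the following lemma.

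\begin{lemma}\label{lem:ek}
Let $k$ be even and let $e_k(y)=\sum_{|S|=k}\prod_{l\in S}y_l$. Then $k!\,e_k(y)\ge\frac12(\sum_ly_l)^k-C_k|y|^k$, where $C_k$ depends only on $k$.
\end{lemma}

\begin{proof}
Write $p_s=\sum_ly_l^s$. By Newton's identities, $k!\,e_k-p_1^k$ is a fixed linear combination of products of power sums of total degree $k$, each with at most $k-2$ factors $p_1$. For $s\ge2$ we have $|p_s|\le|y|^s$. Each product is thus bounded by $|p_1|^i|y|^{k-i}$ for some $i\le k-2$, and Young's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Constants in this proof depend only on $j$, $\kappa_0$, $\epsilon$ and the order of the moment or derivative in question. Take $c_*<1$, so that $p\ge2$. Put $k=2j$, $\nu=\lceil1/h\rceil\le n$ and $\mu=\sqrt{2/\pi}$.

\emph{Step 1: a family of problems.} For $s\in\{-1,1\}^{p-1}$ and $\lambda\in[0,1/2]$, define the unit vector $v_s=2^{-1/2}(1,s/\sqrt{p-1})$. Let all responses equal one, and write $\psi$ and $\Lambda$ for the common $\psi_i$ and $\Lambda_i$. Thus $\Lambda'(0)=\mu$. Take $D_i=\lambda\nu^{-1/2}v_s^\top$ for $i\le\nu$ and $D_i=0$ otherwise. Choose the prior by
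\[
Q=I-\lambda^2v_sv_s^\top,\qquad Q\beta_0=-\lambda\nu^{1/2}\mu\,v_s .
\]
Then $R=I$, the leverages are at most $h$, and $\rho\le\lambda^2\le1/4$. By \eqref{eq:post} the mode is $0$. Put $w_t=v_s^\top\theta_t$ and $Z_t=v_s^\top\zeta_t$. The update \eqref{eq:update} gives $w_0=0$ and
\begin{equation}\label{eq:w}
w_t=Z_t+\lambda\Psi_t(\lambda w_{t-1}),\qquad\Psi_t(y)=\nu^{-1/2}\sum_{i\le\nu}\{\psi(\nu^{-1/2}y,\xi_{t,i})-\mu\}.
\end{equation}
Moreover $\theta_{T,1}=\zeta_{T,1}+(w_T-Z_T)/\sqrt2$, and the mean of this variable does not depend on $s$.

Draw $s$ uniformly and independently of the driving points. Let
\[
\mathcal E(\lambda)=\frac1N\sum_r\theta^r_{T,1}-E[\theta_{T,1}],
\]
and let $\|\cdot\|_2$ be the $L^2$ norm over $s$ and the points. Then $\|\mathcal E(\lambda)\|_2^2$ is the average over $s$ of the variance in the theorem. It suffices to bound $\sup_\lambda\|\mathcal E(\lambda)\|_2$ from below.

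\emph{Step 2: smoothness in $\lambda$.} Within one chain the inputs are IID. So $\Psi_t(0)$ is a normalized sum of centered IID variables, and its moments are bounded uniformly in $\nu$. By Lemma \ref{lem:gen}, $0\le\Psi_t'\le1$, and $\sup_y|\Psi_t^{(q)}(y)|$ has uniformly bounded moments for each $q\ge1$. In particular $|w_t|\le|Z_t|+|\Psi_t(0)|+|w_{t-1}|/4$.

Differentiating \eqref{eq:w} shows that $\partial_\lambda^qw_t$ equals $\lambda^2\Psi_t'(\lambda w_{t-1})\,\partial_\lambda^qw_{t-1}$ plus a fixed polynomial in $\lambda$, the values $\Psi_t^{(a)}(\lambda w_{t-1})$ with $a\le q$, and the derivatives of $w_{t-1}$ of order less than $q$. The first coefficient lies in $[0,1/4]$. Induction on $q$, with the H\"older and Minkowski inequalities, bounds every moment of $\partial_\lambda^qw_t$ uniformly in $t$, $\nu$, $s$ and $\lambda$. Hence
\begin{equation}\label{eq:smooth}
\sup_\lambda\|\mathcal E^{(q)}(\lambda)\|_2\le C_q .
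\end{equation}

\emph{Step 3: one derivative is large.} Let $w_t^{[q]}$ be the Taylor coefficient of $\lambda^q$ in $w_t$ at zero. It is a polynomial in $Z_1,\ldots,Z_t$ whose coefficients do not involve $s$, and $w_t^{[0]}=Z_t$. With $Z_0=0$, we claim that for $q\ge1$
\begin{equation}\label{eq:top}
w_t^{[q]}=\frac{\Psi_t^{(q-1)}(0)}{(q-1)!}Z_{t-1}^{q-1}+\text{terms of degree less than }q-1 .
\end{equation}
For $q=1$ the coefficient is $\Psi_t(0)$. For $q\ge2$ it is the sum of the terms $\Psi_t^{(a)}(0)\,w_{t-1}^{[q_1]}\cdots w_{t-1}^{[q_a]}/a!$ with $a\ge1$ and $\sum_i(q_i+1)=q-1$. By induction on $t$, the $i$th factor has degree at most $q_i+1$, and strictly less if $q_i\ge1$. Only the term with all $q_i=0$ can reach degree $q-1$. This proves \eqref{eq:top}.

For chain $r$, let $\zeta^r\in\R^{p-1}$ consist of the last $p-1$ entries of $\zeta_{T-1}$, and put
\[
c_r=\frac1\nu\sum_{i\le\nu}\partial_\eta^k\psi(0,\xi^r_{T,i}),\qquad\text{so that}\qquad\Psi_T^{(k)}(0)=\nu^{-(k-1)/2}c_r .
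\]
Each $Z_t$ is affine in $s$. Expand $w_T^{[k+1]}$ in the orthonormal basis of monomials $\prod_{l\in S}s_l$. By \eqref{eq:top}, the coefficient at a set $S$ of size $k$ is $\nu^{-(k-1)/2}\{2(p-1)\}^{-k/2}c_r\prod_{l\in S}\zeta^r_l$. Bessel's inequality in $s$ gives
\begin{equation}\label{eq:bessel}
\|\mathcal E^{(k+1)}(0)\|_2^2\ge\frac{c\,h^{k-1}}{p^kN^2}\,E[\Upsilon],
\end{equation}
where
\[
\Upsilon=\sum_{|S|=k}\Big(\sum_rc_r\prod_{l\in S}\zeta^r_l\Big)^2=\sum_{r,r'}c_rc_{r'}\,e_k(\zeta^r\circ\zeta^{r'}).
\]

By Lemma \ref{lem:gen}, $\bar c:=E[c_r]=\Lambda^{(k+1)}(0)$ is a cumulant of the half-normal law. The even moments of this law are integers and its odd moments are integer multiples of $\mu$. By the moment--cumulant formula, $\bar c$ is a polynomial in $\mu$ with integer coefficients and leading term $k!\,\mu^{k+1}$. Since $\mu$ is transcendental, $\bar c\ne0$.

Consider the event that, for every $r$,
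\[
|c_r-\bar c|\le|\bar c|/2,\qquad|\zeta^r|^2\ge p/2,\qquad\sum_l(\zeta^r_l)^4\le4p .
\]
Each condition concerns a sum of IID variables with all moments finite. With $q=\lceil j/\kappa_0\rceil$, Markov's inequality and a union bound show that the event fails with probability at most $CN(\nu^{-q}+p^{-q})\le2Cc_*$. This is at most $1/2$ for small $c_*$.

On the event, $\bar c^2/4\le c_rc_{r'}\le9\bar c^2/4$ and $|\zeta^r\circ\zeta^{r'}|^2\le4p$. Apply Lemma \ref{lem:ek}, and discard the nonnegative terms $(\zeta^r\cdot\zeta^{r'})^k$ with $r\ne r'$. For small $c_*$ we get
\[
\Upsilon\ge cNp^{2j}-CN^2p^j\ge cNp^{2j}/2 .
\]
Since $\Upsilon\ge0$ everywhere, \eqref{eq:bessel} yields
\begin{equation}\label{eq:large}
\|\mathcal E^{(k+1)}(0)\|_2^2\ge c\,h^{k-1}/N\ge c\,d^{-3j}.
\end{equation}

\emph{Step 4: interpolation.} Let $J>k+1$ and $0<\delta\le1/2$. The finite difference formula for the $(k+1)$th derivative at zero, on the nodes $a\delta/J$ with $0\le a<J$, is exact for polynomials of degree less than $J$. Taylor's formula and \eqref{eq:smooth} therefore give
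\[
\|\mathcal E^{(k+1)}(0)\|_2\le C_J\Big\{\delta^{-k-1}\sup_\lambda\|\mathcal E(\lambda)\|_2+\delta^{J-k-1}\Big\}.
\]
Take $\delta=d^{-\epsilon/(4k+4)}$, and fix $J$ so large that $\delta^{J-k-1}\le d^{-2j}$. By \eqref{eq:large}, the last term can be absorbed in the left side when $d$ is large. Thus $\sup_\lambda\|\mathcal E(\lambda)\|_2^2\ge c\,d^{-\epsilon/2}h^{k-1}/N$, which proves the theorem for $d\ge d_*$.
\end{proof}

\section{Bayesian probit regression model}\label{sec:probit}

We now verify the assumptions of Theorem \ref{thm:main} for the Albert--Chib sampler with a growing number of covariates.

\begin{corollary}\label{cor:probit}
Fix $B\ge1$, $\alpha\ge1$ and $\gamma\in[0,1)$, and let $p\le Bn^\gamma$. Let the pairs $(D_i,y_i)$ be IID, with $D_i\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $y_i\mid D_i\sim\mathrm{Bernoulli}(\Phi(D_i\beta_*))$, where $\beta_*^\top\Sigma\beta_*\le B^2$. Use any centered Gaussian prior or the flat prior, and start the chains at zero. There are constants $C_0$ and $C$, depending only on $B$, $\alpha$ and $\gamma$, such that the following holds with probability tending to one over the data as $n\to\infty$.

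For every prime $3\le N\le n^\alpha$ and every $a\in\R^p$, Algorithm \ref{alg} with $T=\lceil C_0\log n\rceil$ gives an unbiased estimator of $E_\pi[a^\top\beta]$ with
\[
\mathrm{RMSE}\le C(\log n)^C\,\{\Var_\pi(a^\top\beta)\}^{1/2}\,N^{-1+\gamma/2}.
\]
\end{corollary}

\begin{proof}
The leverages and $\rho$ are invariant under linear reparametrization, so we may take $\Sigma=I$. Standard Gaussian bounds \cite{vershynin} show that, with probability tending to one,
\[
\tfrac12nI\preceq D^\top D\preceq2nI,\qquad\max_i|D_i|^2\le C(p+\log n).
\]
The leverages are then at most $Cn^{\gamma-1}\log n$. Assumption \ref{ass:lev} holds with $\kappa=1-\gamma-C\log\log n/\log n$, which exceeds $\kappa_0=(1-\gamma)/2$ for large $n$. For $N\le n^\alpha$ we have $N^{-\kappa}\le(\log n)^CN^{-1+\gamma}$.

To bound $\rho$ we use the misclassified observations, in the spirit of the analysis of Qin and Hobert \cite{qin} for fixed $p$. Put $\tilde D_i=(2y_i-1)D_i$ and $c_0=\Phi(-2B)/4$. Fix $\beta$ and a unit vector $w$. With probability at least $1/2$, both $|D_iw|\ge1/2$ and $|D_i\beta_*|\le2B$. Given such a $D_i$, each value of $y_i$ has probability at least $\Phi(-2B)$, and at least one value makes $\tilde D_i\beta\le0$. Hence
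\[
\PP\big(\tilde D_i\beta\le0,\ |\tilde D_iw|\ge1/2\big)\ge2c_0 .
\]
These events are built from three half-spaces, so they form a class of Vapnik--Chervonenkis dimension $O(p)$. The expected maximal deviation of their empirical frequencies is $O(\sqrt{p/n})$ \cite[Section 8.3]{vershynin}. With probability tending to one, every pair $(\beta,w)$ therefore has at least $c_0n$ indices satisfying both inequalities.

The variance of $\mathcal N(\eta,1)$ truncated to $(0,\infty)$ increases with $\eta$ \cite{sampford}, and equals $1-2/\pi$ at $\eta=0$. Thus, for all $\beta$ and all unit $w$,
\[
\sum_i\Lambda_i''(D_i\beta)(D_iw)^2\le|Dw|^2-\frac{c_0n}{2\pi}\le\Big(1-\frac{c_0}{4\pi}\Big)|Dw|^2\le\Big(1-\frac{c_0}{4\pi}\Big)|Rw|^2 .
\]
So $\rho\le1-c_0/(4\pi)$. Finally $b=0$ and $E[\psi_i(0,\xi)^2]=1$, which gives $r_0^2\le n+p$. Condition \eqref{eq:T} holds for large $C_0$. For $a\ne0$, apply Theorem \ref{thm:main} with $v=R^{-\top}a/|R^{-\top}a|$, and use $\Var_\pi(a^\top\beta)\ge|R^{-\top}a|^2$.
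\end{proof}

Consequently, for any accuracy $\epsilon\in(0,1)$ that is at least a fixed negative power of $n$, an error of $\epsilon$ posterior standard deviations costs $\epsilon^{-2/(2-\gamma)}$ Gibbs iterations, up to logarithms. Independent chains need order $\epsilon^{-2}$.

\section{Conclusions and discussions}\label{sec:conc}

For latent Gaussian regression samplers, a large number of latent variables does not by itself prevent a QMC rate. Raising the order of interaction by one multiplies the number of interactions by about $d$, and multiplies the bound on their total variance by about $h$. When $p$ is fixed and $h$ is about $1/n$, these two effects cancel and the RMSE is nearly $N^{-1}$. When $p$ is of order $n^\gamma$ they cancel in part, and the RMSE bound is nearly $N^{-1+\gamma/2}$. The direction agrees with the probit experiments in \cite{duhe}, where $p/n$ is $3/39$ for the slower example and $8/753$ for the faster one.

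The results have limits. The constants and the powers of the logarithm grow with $\alpha$ and $1/\kappa_0$ and have not been optimized. The bounds therefore do not predict empirical slopes at moderate sizes, and we report no experiments. They also do not describe the limit $N\to\infty$ for a fixed data set. The upper bound concerns Algorithm \ref{alg}, and not the particular sequences used in \cite{duhe}. The P\'olya--Gamma sampler is not covered, because its conditional covariance depends on the latent variables.

The lower bound is a worst-case statement about equally weighted final states, and does not show that $1-\gamma/2$ is optimal for Gaussian designs. When $n=p$ and $N=d^\alpha$ with $\alpha>1$, the two theorems place the optimal worst-case variance between $h^{2\lfloor\alpha\rfloor+1}/N$ and $h^\alpha/N$, up to factors $d^{o(1)}$. This gap parallels the one between the Rao and Varshamov bounds for orthogonal arrays, and we leave it open.

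\end{document}
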